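\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\noise}{\boldsymbol{\epsilon}}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\Id}{\boldsymbol{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\der}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\nrm}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
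\newtheorem{proposition}[theorem]{Proposition}

\title{UNSURE without duality: a direct proof of the optimal\\
self-supervised denoiser for unknown noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoiser can be trained on noisy data without knowing the noise covariance, by forcing certain averages of its derivatives to vanish. Tachella, Davies and Jacques introduced this approach under the name UNSURE and found the optimal denoiser in closed form. Their proof i) invokes strong duality in a function space, ii) minimizes the Lagrangian for every value of the multipliers, and iii) solves the resulting dual problem. In this paper, we show that these three steps can be dropped. Each constraint functional is an inner product with the difference between the claimed solution and the denoiser at hand, and the theorem follows by expanding one square. The proof is self-contained and covers every signal distribution and every linearly independent family of constraint matrices. It also gives uniqueness and an exact formula for the distance from any denoiser to the optimum.
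\end{abstract}

\section{Introduction}
In many imaging problems, noisy measurements are the only training data available. For Gaussian noise of known covariance, Stein's unbiased risk estimate (SURE) rewrites the supervised loss in terms of these measurements~\citep{stein1981}. Cross-validation methods such as Noise2Self~\citep{batson2019} do not need the noise level, but they forbid each output pixel from using the corresponding input pixel. UNSURE~\citep{tachella2025} asks much less of the denoiser: finitely many linear combinations of its derivatives must have mean zero.

The main theorem of \citet[Theorem~3]{tachella2025} states that the best such denoiser adds a matrix multiple of the score to its input, and it identifies the matrix. The original proof computes this solution through the dual problem. We verify it directly instead. The constraints say precisely that a denoiser differs from the claimed solution by a function orthogonal to a certain finite-dimensional space. The correction that the claimed solution applies to its input lies in that space, so Pythagoras' theorem gives optimality.

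This paper makes two contributions:
\begin{enumerate}
\item We prove the UNSURE theorem in full generality, with no duality theorem, no exchange of minimum and maximum, and no auxiliary optimization problem.
\item We obtain it as a single identity, from which uniqueness, the saddle point property and strong duality can be read off.
\end{enumerate}

\subsection{Related Work}

\paragraph{UNSURE}
The problem, the formula for its solution, and Propositions~\ref{prop: iso} and~\ref{prop: mse} below are due to \citet{tachella2025}. We keep two ingredients of their proof: integration by parts against the measurement density, and the observation that the matrix defining the multipliers is a Gram matrix. We do not need the strong duality result that they take from \citet[Chapter~8, Problem~7]{luenberger1969}. The estimator is reviewed by \citet{tachella2026}. Among later methods, \citet{herbreteau2026} build networks whose divergence vanishes by design, and \citet{monroy2026} impose zero correlation with a learned synthetic noise. We know of no proof of the general theorem other than the one by duality.

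\paragraph{Orthogonal Approximate Message Passing}
For a scalar Gaussian channel, \citet[Proposition~2]{ma2017} use Stein's lemma to show that a denoiser with zero mean derivative is orthogonal to the noise. They also find the best such denoiser and its error (their Lemma~1 and equation~(39b)), which correspond to the one-dimensional case of Propositions~\ref{prop: iso} and~\ref{prop: mse}. Reading a divergence constraint as an orthogonality relation is therefore an existing idea. We apply it to matrix multiples of the score, which handles constraints unrelated to the true noise covariance.

\paragraph{Scores and Minimum Norm Problems}
Our tools are classical. Trading an expected derivative for a correlation with the score underlies score matching~\citep{hyvarinen2005} and the Cram\'er--Rao bound for a location parameter~\citep[see, e.g.,][]{stam1959}. The expression of the score as a posterior mean is Tweedie's formula~\citep{efron2011}. Our last step is the textbook argument for finding the shortest vector with prescribed inner products~\citep[Chapter~3]{luenberger1969}. We prove each of these facts in the form that we use.

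\section{SURE and Derivative Constraints}\label{sec: setting}

We observe
\begin{equation}
\y=\x+\noise,\qquad \noise\sim\mathcal{N}(\boldsymbol{0},\bSigma),
\end{equation}
where the signal $\x\in\R^n$ is independent of $\noise$ and has an arbitrary distribution $p_{\x}$. As in the original proof, the noise has a density, that is, $\bSigma$ is positive definite. We write $p=p_{\x}*\mathcal{N}(\boldsymbol{0},\bSigma)$ for the density of $\y$, and $\rho=\nabla\log p$ for its score. The derivatives of a denoiser $f:\R^n\to\R^n$ are arranged in a matrix so that\footnote{The transposed convention amounts to replacing each $\bPsi_j$ by $\bPsi_j^\top$ in the loss. This leaves the minimizer unchanged whenever the span of the $\bPsi_j$ is closed under transposition, as it is for symmetric matrices and for the shifts by $-r,\dots,r$ pixels used by \citet{tachella2025}. For other families, their formula requires the convention adopted here. For example, $p=\mathcal{N}(\boldsymbol{0},\Id)$ and the single matrix $\bPsi=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ give $\hat f(\y)=\J\y$ with $\J=\Id-\frac23\bPsi$, for which $\tr(\bPsi\J^\top)=0$ but $\tr(\bPsi\J)=\frac23$.}
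\[
\tr\Big(\bPsi\der{f}{\y}\Big)=\sum_{k,l=1}^n\Psi_{k,l}\der{f_k}{y_l}.
\]

The SURE identity reads
\[
\E\|f(\y)-\x\|^2=\E\|f(\y)-\y\|^2+2\,\E\tr\Big(\bSigma\der{f}{\y}\Big)-\tr\bSigma .
\]
If $\bSigma$ is unknown, we can still remove the middle term by making it vanish for all candidate covariances $\bSigma_{\boldeta}=\sum_{j=1}^s\eta_j\bPsi_j$, where $\bPsi_1,\dots,\bPsi_s\in\R^{n\times n}$ are fixed and $\boldeta\in\R^s$. This leads to the problem
\begin{equation}\label{eq: unsure}\tag{UNSURE}
\min_{f\in\cF}\,\sup_{\boldeta\in\R^s}L(f,\boldeta),\qquad
L(f,\boldeta)=\E\Big[\|f(\y)-\y\|^2+2\tr\Big(\bSigma_{\boldeta}\der{f}{\y}\Big)\Big].
\end{equation}
The supremum equals $\E\|f(\y)-\y\|^2$ if $f$ satisfies the constraints $\E\tr(\bPsi_j\der{f}{\y})=0$ for all $j$, and is infinite otherwise.

Here $\cF$ is the set of weakly differentiable functions, identified when equal almost everywhere, such that
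\[
\E\|f(\y)-\y\|^2<\infty
\qquad\text{and}\qquad
\E\Big|\tr\Big(\bPsi_j\der{f}{\y}\Big)\Big|<\infty\quad\text{for } j=1,\dots,s.
\]
These conditions exclude no competitor. If the loss of $f$ is defined and less than $+\infty$ for every $\boldeta$, then the choices $\bSigma_{\boldeta}=\boldsymbol{0}$ and $\bSigma_{\boldeta}=\pm\bPsi_j$ show that $f\in\cF$.

\section{UNSURE via Orthogonality}

We begin with white noise, $\bSigma=\sigma^2\Id$, and the single matrix $\bPsi_1=\Id$. The constraint is then that $f$ has zero expected divergence (ZED).

\begin{proposition}\label{prop: iso}
In this setting, the unique solution of \eqref{eq: unsure} is $f^{\mathrm{ZED}}(\y)=\y+\hat\eta\,\rho(\y)$, where $\hat\eta=n/\E\|\rho(\y)\|^2$.
\end{proposition}

\begin{proposition}\label{prop: mse}
In the same setting, let $\mathrm{MMSE}=\frac1n\E\|\E\{\x|\y\}-\x\|^2$. Then $\mathrm{MMSE}<\sigma^2$ and
\[
\frac1n\E\|f^{\mathrm{ZED}}(\y)-\x\|^2=\hat\eta-\sigma^2=\frac{\sigma^2}{1-\mathrm{MMSE}/\sigma^2}-\sigma^2 .
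\]
\end{proposition}

Both are derived in Appendix~\ref{app: proofs} from the general result, to which we now turn.

\subsection{General Gaussian Noise}

\begin{theorem}\label{theo: main}
Let $p=p_{\x}*\mathcal{N}(\boldsymbol{0},\bSigma)$ be as in Section~\ref{sec: setting}, and let $\bPsi_1,\dots,\bPsi_s$ be linearly independent. Define
\[
\bH=\E\big[\rho(\y)\rho(\y)^\top\big],\qquad
Q_{i,j}=\tr(\bPsi_i\bH\bPsi_j^\top),\qquad
v_j=\tr\bPsi_j .
\]
Then $\bH$ is finite, $\Q$ is invertible, and the unique solution of \eqref{eq: unsure} is
\begin{equation}
\hat f(\y)=\y+\bSigma_{\hat\boldeta}\,\rho(\y),\qquad \hat\boldeta=\Q^{-1}\bv .
\end{equation}
Moreover, for all $f\in\cF$ and $\boldeta\in\R^s$,
\begin{equation}\label{eq: gap}
L(f,\hat\boldeta)-L(\hat f,\boldeta)=\E\|f(\y)-\hat f(\y)\|^2 .
\end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app: proofs}. Write $\ip{g}{h}=\E\,g(\y)^\top h(\y)$ and $\nrm{g}^2=\ip{g}{g}$, let $\id$ be the identity map, and put $a_j=\bPsi_j\rho$. The proof rests on one formula, which comes from integration by parts:
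\begin{equation}\label{eq: key}
\E\tr\Big(\bPsi_j\der{f}{\y}\Big)=\ip{\hat f-f}{a_j}
\qquad\text{for all } f\in\cF \text{ and } j=1,\dots,s.
\end{equation}
Thus $\hat f$ satisfies the constraints. If $f$ satisfies them too, then $f-\hat f$ is orthogonal to every $a_j$, and hence to $\hat f-\id=\sum_j\hat\eta_ja_j$. Therefore
\begin{equation}\label{eq: pythagoras}
\nrm{f-\id}^2=\nrm{\hat f-\id}^2+\nrm{f-\hat f}^2,
\end{equation}
and $\hat f$ is the unique optimum.

\medskip\noindent Several remarks follow from these identities:
\begin{enumerate}
\item By \eqref{eq: gap}, $L(\hat f,\boldeta)=L(\hat f,\hat\boldeta)\le L(f,\hat\boldeta)$ for all $f$ and $\boldeta$. The pair $(\hat f,\hat\boldeta)$ is thus a saddle point, and strong duality is a consequence of the proof.
\item By \eqref{eq: pythagoras}, minimizing the loss over any set of denoisers that satisfy the constraints is the same as minimizing the distance to $\hat f$. The set need not be convex, so it can be a family of neural networks.
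\item If $\E\|\x\|^2<\infty$, we may take $f=0$ in \eqref{eq: key} and obtain $\ip{\hat f}{a_j}=0$. The UNSURE denoiser is then the residual of the least squares regression of $\y$ on $\bPsi_1\rho(\y),\dots,\bPsi_s\rho(\y)$, with regression coefficients $-\hat\boldeta$.
\item The theorem requires no moments of $\x$ and no decay condition on $f$. The matrices $\bPsi_j$ need not be symmetric, and their span need not contain $\bSigma$.
\end{enumerate}

\section{Limitations}
The argument relies on the inner product associated with the squared loss. Like the original theorem, it concerns exact expectations, and it says nothing about finite datasets or the convergence of training. The Poisson--Gaussian and exponential family variants of UNSURE are separate from that theorem, and we do not treat them.

\section{Conclusion}
The UNSURE denoiser is the point closest to the identity map in an affine set whose normal directions are matrix multiples of the score. Once the constraints are written in these terms, its optimality and its uniqueness follow from one expansion of a square.

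\appendix
\section{Proofs}\label{app: proofs}

The general theorem comes first, followed by the two propositions. Steps~1 and~2 check that $\hat f$ is well defined, and Step~3 justifies the integration by parts. The proof by duality needs these facts as well. Step~4 replaces all of its optimization.

\begin{proof}[Proof of Theorem~\ref{theo: main}]
\emph{Step 1: integrability.}
Let $\varphi$ be the density of $\noise$. It is positive, and its derivatives of all orders are bounded and integrable. Hence $p=p_{\x}*\varphi$ is positive and smooth, with integrable derivatives. Differentiating under the integral sign gives
\begin{equation}\label{eq: tweedie}
\rho(\y)=-\frac{1}{p(\y)}\int\bSigma^{-1}(\y-\x)\,\varphi(\y-\x)\,dp_{\x}(\x)=-\bSigma^{-1}\,\E\{\noise|\y\}.
\end{equation}
By Jensen's inequality, $\nrm{\rho}<\infty$, so $\bH$ is finite. It follows that $\der{\rho}{\y}=\nabla^2p/p-\rho\rho^\top$ is integrable against $p$, where $\nabla^2p$ is the Hessian. Thus $\id+\M\rho\in\cF$ for every $\M\in\R^{n\times n}$.

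\medskip\noindent\emph{Step 2: $\Q$ is invertible.}
We have $Q_{i,j}=\ip{a_i}{a_j}$, so $\boldeta^\top\Q\boldeta=\nrm{\bSigma_{\boldeta}\rho}^2$. If this vanishes, then $\bSigma_{\boldeta}\nabla p=\boldsymbol{0}$ everywhere, and $p$ is invariant under translation by each row of $\bSigma_{\boldeta}$. No probability density is invariant under a nonzero translation. Hence $\bSigma_{\boldeta}=\boldsymbol{0}$, and $\boldeta=\boldsymbol{0}$ by linear independence. So $\hat f$ is a well-defined element of $\cF$, and the system $\Q\hat\boldeta=\bv$ reads
\begin{equation}\label{eq: normal}
\ip{\hat f-\id}{a_j}=v_j,\qquad j=1,\dots,s.
\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{eq: key}.}
Fix $f\in\cF$ and $j$, and consider the weakly differentiable vector field $u=p\,\bPsi_j^\top(f-\id)$. By the product rule,
\[
\dv u=p\,\Big[\tr\Big(\bPsi_j\der{f}{\y}\Big)-v_j+(f-\id)^\top a_j\Big].
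\]
Both $u$ and $\dv u$ are Lebesgue integrable, by the definition of $\cF$ and the Cauchy--Schwarz inequality. For a smooth compactly supported $\chi$ with $\chi(\boldsymbol{0})=1$, dominated convergence and the definition of the weak derivative give
\[
\int\dv u\,d\y=\lim_{R\to\infty}\int\chi(\y/R)\dv u\,d\y=-\lim_{R\to\infty}\frac1R\int(\nabla\chi)(\y/R)^\top u\,d\y=0 .
\]
Hence $\E\tr(\bPsi_j\der{f}{\y})=v_j-\ip{f-\id}{a_j}$, which equals $\ip{\hat f-f}{a_j}$ by \eqref{eq: normal}.

\medskip\noindent\emph{Step 4: expanding a square.}
Taking $f=\hat f$ in \eqref{eq: key} shows that $L(\hat f,\boldeta)=\nrm{\hat f-\id}^2$ for every $\boldeta$. For any $f\in\cF$, \eqref{eq: key} and $\sum_j\hat\eta_ja_j=\hat f-\id$ give
\[
L(f,\hat\boldeta)=\nrm{f-\id}^2+2\ip{\hat f-f}{\hat f-\id}=\nrm{\hat f-\id}^2+\nrm{f-\hat f}^2,
\]
where we expanded $f-\id=(f-\hat f)+(\hat f-\id)$. This is \eqref{eq: gap}. Since $p>0$, it follows that
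\[
\sup_{\boldeta}L(f,\boldeta)\ge L(f,\hat\boldeta)>\sup_{\boldeta}L(\hat f,\boldeta)
\]
unless $f=\hat f$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop: iso} and~\ref{prop: mse}]
For $s=1$ and $\bPsi_1=\Id$, we have $Q_{1,1}=\nrm{\rho}^2$ and $v_1=n$, which gives Proposition~\ref{prop: iso}. By \eqref{eq: tweedie}, $\E\{\noise|\y\}=-\sigma^2\rho(\y)$. Hence, for every $t\in\R$,
\[
\frac1n\E\|\y+t\rho(\y)-\x\|^2=\frac1n\E\|\noise+t\rho(\y)\|^2=\sigma^2+\frac{t^2-2t\sigma^2}{\hat\eta}.
\]
At $t=\hat\eta$, this shows that the error of $f^{\mathrm{ZED}}$ is $\hat\eta-\sigma^2$. At $t=\sigma^2$, the estimator is the posterior mean, so $\mathrm{MMSE}=\sigma^2-\sigma^4/\hat\eta<\sigma^2$. Solving for $\hat\eta$ gives Proposition~\ref{prop: mse}.
\end{proof}

\paragraph{Uniqueness of the multiplier}
Formula~\eqref{eq: key} also singles out $\hat\boldeta$. Applied to $f_{\boldeta}=\id+\bSigma_{\boldeta}\rho$, it gives
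\[
L(f_{\boldeta},\boldeta)=\nrm{f_{\boldeta}-\id}^2+2\ip{\hat f-f_{\boldeta}}{f_{\boldeta}-\id}=\nrm{\hat f-\id}^2-\nrm{\hat f-f_{\boldeta}}^2 .
\]
By Step~2, this is strictly less than $\nrm{\hat f-\id}^2=\min_fL(f,\hat\boldeta)$ whenever $\boldeta\neq\hat\boldeta$. Thus $\hat\boldeta$ is the only maximizer of $\inf_fL(f,\boldeta)$, and $(\hat f,\hat\boldeta)$ is the only saddle point.

\end{document}
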